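# The Exact Step-Size Range of a Viscosity Method for Finite Families of Nonexpansive Mappings and Inverse Strongly Monotone Variational Inequalities in Hilbert Space

Claude

*Autonomous unpublished manuscript*

We study the viscosity method of Husain and Singh for finitely many nonexpansive mappings and inverse strongly monotone variational inequalities that have a common solution. For weights of bounded variation, under the usual nondegeneracy conditions, we find the largest step size that guarantees strong convergence for all such problems, and we show that the endpoint is admissible. For suitable weights this bound is arbitrarily large, and the iteration mapping need not be quasi-nonexpansive. With anchoring weights of order $1/p$ and regularly behaved parameters, the fixed point residual is $O(1/p)$ on the whole range. We also show that the smaller bound given by conical averagedness cannot be increased if the parameters may oscillate freely.

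## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $W\subset\mathcal H$ is nonempty, closed and convex, and $P_W$ is the metric projection. The solution set of the variational inequality for a mapping $F$ is
$$VI(W,F)=\{s\in W:\langle Fs,y-s\rangle\ge0\ \ \forall y\in W\}.\tag{1}$$
Given nonexpansive mappings $S_j$ and $\epsilon_l$-inverse strongly monotone mappings $F_l$, we seek a point of
$$\Omega=\bigcap_{j=1}^J\operatorname{Fix}S_j\ \cap\ \bigcap_{l=1}^M VI(W,F_l).\tag{2}$$

For $J=M=1$, Takahashi and Toyoda [1] proved weak convergence of
$$s_{p+1}=c_ps_p+(1-c_p)SP_W(s_p-\theta_pFs_p).\tag{3}$$
Iiduka and Takahashi [2] obtained strong convergence by using an anchor. Husain and Singh [3] treated $J=M\geq1$ with the viscosity term of Marino and Xu [4]:
$$\begin{aligned}t_{p,0}&=s_p,\qquad t_{p,l}=b_{p,l}S_ls_p+(1-b_{p,l})t_{p,l-1},\\ s_{p+1}&=a_p\zeta g(s_p)+c_ps_p+[(1-c_p)I-a_pG]P_W(t_{p,l}-\theta_lF_lt_{p,l}).\end{aligned}\tag{4}$$
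Here $g$ is a contraction and $G$ is strongly positive. They assume that $a_p,b_{p,l},c_p$ have bounded variation and, as in [1, 2], that $\theta_l<2\epsilon_l$.

The index $l$ in the last line of (4) is free. If it is held fixed, the other variational inequalities never enter the iteration. We therefore use the last point of the chain and the operator $\sum_l\theta_lF_l$. For constant parameters put
$$\sigma=\sum_l\frac{\theta_l}{2\epsilon_l},\qquad \tau=1-\prod_j(1-b_j).\tag{5}$$
The steps allowed in [3], and their convex combinations, have $\sigma<1$.

Two lines of work improve on these hypotheses. Variation conditions are unnecessary for regular sequences of strongly quasi-nonexpansive mappings; see Aoyama and Kohsaka [5] and Cegielski, Reich and Zalas [6]. Also, relaxation permits steps up to $4\epsilon$; see Bartz, Dao and Phan [7], Giselsson and Moursi [8], and Aragón-Artacho and Torregrosa-Belén [9]. Applied to (4), the composition rule of [7] gives the range
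$$\sigma<\sigma^\circ(c,\tau):=1+\frac{c(1-\tau)}{1-\tau+c\tau}.\tag{6}$$
This bound is always less than $2$. It is the best we know how to obtain from the literature when the $F_l$ are not gradients. The residual rate $O(1/p)$ of Sabach and Shtern [10] and Lieder [11] likewise relies on a nonexpansive iteration mapping.

We prove that the exact bound is
$$\sigma^*(c,\tau):=1+\frac{c(1-\tau)}{(1-c)(1-\tau)+c\tau}.\tag{7}$$
For example, if $M=1$, $c=0.9$ and $\tau=0.1$, the ranges given by [3], (6) and (7) are $\theta<2\epsilon$, $\theta<40\epsilon/11$ and $\theta\le11\epsilon$. Under the standing assumptions of Section 3, our results are as follows.

* With parameters of bounded variation, strong convergence holds for $\sigma\le\sigma^*$ (Theorem 9). It fails in general for every $\sigma>\sigma^*$ (Theorem 11). The endpoint is included even for $J=0$, where the unanchored method can cycle. This extends Wittmann's theorem [12] to a class of mappings that need not be quasi-nonexpansive.
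* Strictly below $\sigma^*$, it suffices that the increments of $b_{p,j}$ and $\theta_{p,l}$ tend to zero. For families with at least two members, this condition cannot be removed above $\sigma^\circ$.
* If $a_p\sim\alpha/p$ with $\alpha$ large enough and all parameter increments are $O(p^{-2})$, the residual is $O(1/p)$ on the whole closed range (Theorem 10).

We do not claim that larger steps always give faster convergence.

One of our Lyapunov functions adds Fukushima's regularized gap function [13] to the squared distance. This idea comes from continuous-time projection dynamics; see [14, 15]. Abbas and Attouch [16] proved convergence of a related flow for every step size, while keeping $\theta<2\epsilon$ in its discretization. For gradient operators, it is known that only the product of step and relaxation needs to be restricted [17].

## 2. Preliminaries

The point $w=P_Ws$ is characterized by $w\in W$ and
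$$\langle s-w,y-w\rangle\le0\qquad\forall y\in W.\tag{8}$$

**Definition 1.** A mapping $F$ is *$\epsilon$-inverse strongly monotone* ($\epsilon$-ism), where $\epsilon>0$, if $\langle Fs-Fs',s-s'\rangle\ge\epsilon\|Fs-Fs'\|^2$ for all $s,s'$. Equivalently, $I-2\epsilon F$ is nonexpansive.

**Remark 2.** The iterates of (4) can leave $W$, so we take all mappings to be defined on $\mathcal H$. Nothing is lost. By the Kirszbraun–Valentine theorem [18], Lipschitz and ism mappings on $W$ extend to $\mathcal H$ with the same constants, and $\Omega$ is unchanged. We do not require $S_j(W)\subset W$.

**Lemma 3** (demiclosedness, see [18]). *If $S:\mathcal H\to\mathcal H$ is nonexpansive, $s_p\rightharpoonup q$ and $s_p-Ss_p\to0$, then $Sq=q$.*

**Lemma 4** (Xu [19], applied to positive parts). *Let real numbers satisfy $U_{p+1}\le(1-a_p)U_p+a_ph_p+\chi_p$, where $a_p\in[0,1]$, $\sum a_p=\infty$, $\limsup h_p\le0$ and $\sum|\chi_p|<\infty$. Then $\limsup U_p\le0$.*

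For $\sigma>0$, $0\le\tau<1$ and $\sigma\tau<1$, define
$$\kappa(\sigma,\tau)=\frac{\sigma+\tau-2\sigma\tau}{1-\sigma\tau}=1+\frac{(\sigma-1)(1-\tau)}{1-\sigma\tau}.\tag{9}$$
This function is positive and strictly increasing in $\sigma$. For $0\le c<1$, substitution gives
$$\tau\sigma^\circ\le\tau\sigma^*<1,\qquad\kappa(\sigma^\circ,\tau)=1+c,\qquad\kappa(\sigma^*,\tau)=\frac1{1-c}.\tag{10}$$

Part (i) of the next lemma is [7, Proposition 2.5]. Part (iii) supplies a remainder that is useful at the endpoint.

**Lemma 5.** *Let $\sigma>0$, $0<\tau<1$, $\sigma\tau<1$ and $\kappa=\kappa(\sigma,\tau)$. Let $R$ be $\frac1{2\tau}$-ism, let $F$ be $\frac1{2\sigma}$-ism, and put $B=R+F\circ(I-R)$. For $s,s'\in\mathcal H$ write $x=s-s'$, $r=Rs-Rs'$, $k=Bs-Bs'$ and $f=k-r$. Then:*

*(i) $\Gamma:=\langle k,x\rangle-\|k\|^2/(2\kappa)\ge0$;*

*(ii) $\langle k,x\rangle\ge(1-\sqrt{\sigma\tau})\,(\langle r,x\rangle+\langle f,x-r\rangle)$;*

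*(iii) if $\sigma>1$, then $\|k\|^4\le C\,\Gamma\|x\|^2$, where $C$ is a locally bounded function of $(\sigma,\tau)$.*

*Parts (i) and (ii) also hold for $\tau=0$ and $R=0$.*

*Proof.* The last assertion is immediate. Put $X=\langle r,x\rangle$ and $Y=\langle f,x-r\rangle$. Then $X_0=X-\|r\|^2/(2\tau)$ and $Y_0=Y-\|f\|^2/(2\sigma)$ are nonnegative, and $\langle k,x\rangle=X+Y+\langle r,f\rangle$. Since $|\langle r,f\rangle|\le2\sqrt{\sigma\tau XY}\le\sqrt{\sigma\tau}(X+Y)$, we obtain (ii).

Let $A=\sigma(1-\tau)$, $A'=\tau(\sigma-1)$ and $e=Ar+A'f$. Then $A-A'=\kappa(1-\sigma\tau)>0$, and expansion gives
$$\Gamma=X_0+Y_0+\frac{\|e\|^2}{2\sigma\tau(A-A')}.$$
This proves (i).

If $\sigma>1$, then $A'>0$. Substitute $r=(e-A'k)/(A-A')$ and $f=(Ak-e)/(A-A')$, and use $\|e\|+\|k\|=O(\|x\|)$, to get
$$\begin{aligned}0\le AX_0+A'Y_0&=\langle e,x\rangle-\frac A{2\tau}\|r\|^2-A'\langle r,f\rangle-\frac{A'}{2\sigma}\|f\|^2\\&=-\frac{AA'}{2(A-A')}\|k\|^2+O(\|e\|\|x\|).\end{aligned}$$
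Hence $\|k\|^4=O(\|e\|^2\|x\|^2)$, with locally bounded constants, and (iii) follows. ∎

**Lemma 6.** *Let $B$ be $\frac1{2\kappa}$-ism and $z\in VI(W,B)$. For $s\in\mathcal H$ put*
$$w=P_W(s-Bs),\quad d=w-s,\quad k=Bs-Bz,\quad v=-k-d,$$
$$\phi(s)=\max_{y\in W}\Big\{\langle k,s-y\rangle-\langle Bz,y-z\rangle-\tfrac12\|s-y\|^2\Big\}.\tag{11}$$

*(i) The maximum is attained at $w$. Moreover, $0\le\langle Bz,w-z\rangle\le\langle v,w-z\rangle$ and*
$$-\tfrac12\|s-z\|^2\le\phi(s)=\tfrac12\|k\|^2-\tfrac12\|v\|^2-\langle Bz,w-z\rangle.$$

*(ii) Let $0<\lambda\le\nu\le1$, $\lambda\kappa\le1$ and $\mu=1-\nu$. Put $E(s)=\frac12\|s-z\|^2+\mu\phi(s)$ and*
$$D=\langle k,s-z\rangle+\langle v,w-z\rangle+\frac{\|(2\nu-\lambda)d+\nu k\|^2-\nu^2\|k\|^2}{2(2\nu-\lambda)}.\tag{12}$$
*If $s'=s+\lambda d+r$ with $r\in\mathcal H$, and primes denote the vectors attached to $s'$, then*
$$E(s')\le E(s)-\lambda D+\Big\langle r,\ s'-z-\mu v+\frac\mu\lambda(d-d')\Big\rangle+\frac{\mu\|r\|^2}{2\lambda^2}.\tag{13}$$

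*Proof.* Completing the square identifies the maximizer and the value in (11). The choice $y=z$ gives the lower bound for $\phi$. By (8), $\langle v,y-w\rangle\le\langle Bz,y-w\rangle$ for all $y\in W$. Taking $y=z$ completes (i).

Now take $y=w'$ and note that $w'-w=(s'-s)-(k'-k)-(v'-v)$. The formula for $\phi$ gives
$$\phi(s')-\phi(s)\le-\langle v,s'-s\rangle-\langle d,k'-k\rangle+\tfrac12\|k'-k\|^2-\tfrac12\|v'-v\|^2.$$
Since $\lambda\kappa\le1$, we have $\langle\lambda d+r,k'-k\rangle\ge\frac\lambda2\|k'-k\|^2$. So the sum of the two middle terms is at most
$$\lambda^{-1}\langle r,k'-k\rangle=\lambda^{-1}\langle r,d-d'\rangle-\lambda^{-1}\langle r,v'-v\rangle.$$
By Young's inequality,
$$\phi(s')-\phi(s)\le-\lambda\langle v,d\rangle+\langle r,\lambda^{-1}(d-d')-v\rangle+\frac{\|r\|^2}{2\lambda^2}.$$
Multiply this by $\mu$ and add
$$\tfrac12\|s'-z\|^2\le\tfrac12\|s-z\|^2+\lambda\langle d,s-z\rangle+\tfrac{\lambda^2}2\|d\|^2+\langle r,s'-z\rangle.$$
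We have $\langle d,s-z\rangle=-\langle k,s-z\rangle-\langle v,w-z\rangle+\langle v,d\rangle$, and the fraction in (12) equals $-\nu\langle v,d\rangle-\frac\lambda2\|d\|^2$. This gives (13). ∎

**Lemma 7.** *Let $G$ be bounded, linear and self-adjoint, with $\langle Gx,x\rangle\ge\gamma\|x\|^2$. Let $0\le L<\gamma$, $0\le c<1$, $\lambda=1-c$, and*
$$\psi(x)=\frac{2-c}{2\lambda}\langle Gx,x\rangle-\frac L2\|x\|^2.$$
*Then $\psi\ge0$. If $x,x',y\in\mathcal H$ and $\|y\|\le L\|x\|$, then*
$$\langle y-\lambda^{-1}G(x'-cx),x'\rangle\le-(\gamma-L)\|x\|^2+\psi(x)-\psi(x').$$

*Proof.* Nonnegativity follows from $2-c\ge2\lambda$. Use $2\langle y,x'\rangle\le L(\|x\|^2+\|x'\|^2)$ and $2\langle Gx,x'\rangle\le\langle Gx,x\rangle+\langle Gx',x'\rangle$. These bound the left side by $\psi(x)-\psi(x')+L\|x\|^2-\langle Gx,x\rangle$. ∎

## 3. Main Results

We make the following standing assumptions.

* $J\ge0$ and $M\ge1$. Each $S_j:\mathcal H\to\mathcal H$ is nonexpansive, each $F_l:\mathcal H\to\mathcal H$ is $\epsilon_l$-ism, and $\Omega\ne\emptyset$.
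* $g:\mathcal H\to\mathcal H$ is $\xi$-Lipschitz, and $G$ is bounded, linear and self-adjoint with $\langle Gx,x\rangle\ge\gamma\|x\|^2$.
* $\zeta>0$ and $m:=\gamma-\zeta\xi>0$.

**Algorithm 8.** Choose $s_1\in\mathcal H$, $a_p,c_p\in[0,1)$, $b_{p,j}\in(0,1)$ and $\theta_{p,l}>0$. For $p\geq1$ compute
$$\begin{aligned}t_{p,0}&=s_p,\qquad t_{p,j}=b_{p,j}S_js_p+(1-b_{p,j})t_{p,j-1}\quad(1\le j\le J),\\ w_p&=P_W\Big(t_{p,J}-\sum_{l=1}^M\theta_{p,l}F_lt_{p,J}\Big),\\ s_{p+1}&=a_p\zeta g(s_p)+c_ps_p+[(1-c_p)I-a_pG]w_p.\end{aligned}\tag{14}$$

The set $\Omega$ is closed and convex, and $G-\zeta g$ is Lipschitz and $m$-strongly monotone. Hence exactly one $z\in\Omega$ satisfies
$$\langle u^*,q-z\rangle\le0\quad\forall q\in\Omega,\qquad\text{where }u^*=\zeta g(z)-Gz.\tag{15}$$
Define $\sigma_p,\tau_p$ by (5), with $\tau_p=0$ if $J=0$. Put $\underline c=\liminf c_p$, $\bar\tau=\limsup\tau_p$, $\bar\sigma=\limsup\sigma_p$, and
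$$\delta_p=\sum_j|b_{p+1,j}-b_{p,j}|+\sum_l|\theta_{p+1,l}-\theta_{p,l}|,\qquad\eta_p=\delta_p+|c_{p+1}-c_p|+|a_{p+1}-a_p|.$$

**Theorem 9.** *In addition to the standing assumptions, suppose that*

*(C1) $a_p\to0$ and $\sum a_p=\infty$;*

*(C2) $\limsup c_p<1$, $\liminf_p\theta_{p,l}>0$, and $0<\liminf_p b_{p,j}\le\limsup_p b_{p,j}<1$ for all $j,l$.*

*Then the sequence (14) converges strongly to $z$ in each of the following cases:*

*(a) $\bar\sigma<\sigma^\circ(\underline c,\bar\tau)$;*

*(b) $\bar\sigma<\sigma^*(\underline c,\bar\tau)$ and $\delta_p\to0$;*

*(c) $\sigma_p\le\sigma^*(c_p,\tau_p)$ for large $p$, $J\ge1$, $\underline c>0$, and $\sum(\delta_p+|c_{p+1}-c_p|)^2<\infty$;*

*(d) $\sigma_p\le\sigma^*(c_p,\tau_p)$ for large $p$, and $\sum\eta_p<\infty$.*

Case (a) is essentially a combination of [5–7] and is included for comparison. Case (d) has the variation conditions of [3]. The condition $\limsup c_p<1$ is used tacitly in the proof given there.

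*Proof.* All estimates are for sufficiently large $p$. The letter $C$ and the implied constants are independent of $p$.

**Step 1: the basic inequality.** Put $\omega_{p,j}=b_{p,j}\prod_{i>j}(1-b_{p,i})$. These weights are bounded away from zero and have sum $\tau_p$. Define
$$R_p=\sum_j\omega_{p,j}(I-S_j),\qquad B_p=R_p+\sum_l\theta_{p,l}F_l\circ(I-R_p).$$
Then $t_{p,J}=s_p-R_ps_p$ and $w_p=P_W(s_p-B_ps_p)$. Also $B_pz=\sum_l\theta_{p,l}F_lz$, so $z\in VI(W,B_p)$. By the Cauchy–Schwarz inequality, $\sum_l\theta_{p,l}F_l$ is $\frac1{2\sigma_p}$-ism, and $R_p$ is $\frac1{2\tau_p}$-ism if $J\geq1$.

Let $\lambda_p=1-c_p$. We apply Lemma 5 and choose $\nu_p$ as follows.

* In cases (a) and (b), fix $\sigma>\bar\sigma$ and $\tau>\bar\tau$ so close to these values that the assumed strict inequality persists. Put $\kappa_p=\kappa=\kappa(\sigma,\tau)$. In case (a), (10) gives $\kappa<1+\underline c$, and we take $\nu_p=1$. In case (b), it gives $\kappa(1-\underline c)<1$, and we take a constant $\nu_p=\nu\le1$ with $\lambda_p\le\nu<1/\kappa$.
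* In cases (c) and (d), use the pair $(\sigma^*(c_p,\tau_p),\tau_p)$. Then $\kappa_p=1/\lambda_p$, and we take $\nu_p=\lambda_p$.

In every case $B_p$ is $\frac1{2\kappa_p}$-ism and $\lambda_p\kappa_p\le1$. The product of the two constants used in Lemma 5 stays away from $1$.

Let $\phi_p$ be the function (11) for $B_p$, and let $d_p,k_p,v_p,D_p$ be the quantities of Lemma 6 at $s_p$. Write $\mu_p=1-\nu_p$, $x_p=s_p-z$, $\Lambda_p=1+\|x_p\|$ and $u_p=\zeta g(s_p)-Gw_p$. Then
$$\Delta_p:=s_{p+1}-s_p=\lambda_pd_p+a_pu_p.\tag{16}$$
Define $\rho_p\ge0$ and $N_p$ by
$$\rho_p^2=\sum_j\|s_p-S_js_p\|^2+\sum_l\|F_ls_p-F_lz\|^2,\qquad N_p=\langle k_p,x_p\rangle+\langle v_p,w_p-z\rangle+\|d_p\|^2.$$
For the pair $(s_p,z)$, the two inner products on the right of Lemma 5(ii) dominate $\frac12\sum_j\omega_{p,j}\|s_p-S_js_p\|^2$ and $\sum_l\theta_{p,l}\epsilon_l\|F_lt_{p,J}-F_lz\|^2$. Each $F_l$ is Lipschitz, and each $\langle F_lz,w_p-z\rangle$ is nonnegative. With Lemma 6(i), this gives
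$$\rho_p^2+\sum_l\langle F_lz,w_p-z\rangle\le C\big(\langle k_p,x_p\rangle+\langle v_p,w_p-z\rangle\big)=C\langle d_p,v_p-x_p\rangle.\tag{17}$$
The $B_p$ are uniformly Lipschitz and $z=P_W(z-B_pz)$. Therefore
$$\rho_p^2+\|k_p\|^2+\|v_p\|^2+|\phi_p(s_p)|\le CN_p,\quad N_p\le C\|x_p\|^2,\quad\|u_p\|+\Lambda_{p+1}\le C\Lambda_p.\tag{18}$$

The definition of $B_p$ shows that $\|k_p-(B_{p-1}s_p-B_{p-1}z)\|\le C\delta_{p-1}\rho_p$. Testing the maximum that defines $\phi_{p-1}(s_p)$ with $y=w_p$, we find
$$\phi_p(s_p)-\phi_{p-1}(s_p)\le C\delta_{p-1}\Big(\rho_p\|d_p\|+\sum_l\langle F_lz,w_p-z\rangle\Big)\le C\delta_{p-1}N_p.$$
Set $E_p=\frac12\|x_p\|^2+\mu_{p-1}\phi_{p-1}(s_p)$. By Lemma 6(i), $C^{-1}\|x_p\|^2\le E_p\le C\|x_p\|^2$. Lemma 6(ii) now yields
$$E_{p+1}\le E_p-\lambda_pD_p+a_pI_p+Ca_p^2\Lambda_p^2+C\big(\mu_{p-1}\delta_{p-1}+|\mu_p-\mu_{p-1}|\big)N_p,\tag{19}$$
where
$$I_p=\Big\langle u_p,\ x_{p+1}-\mu_pv_p+\frac{\mu_p}{\lambda_p}(d_p-d_p')\Big\rangle,\qquad d_p'=P_W(s_{p+1}-B_ps_{p+1})-s_{p+1}.$$

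We shall deduce that there are numbers $U_p=E_p+o(1)\Lambda_p^2$ and a summable sequence $\chi_p\ge0$ such that
$$U_{p+1}\le U_p-\beta\frac{N_p^2}{\Lambda_p^2}+a_p\big(\langle u^*,x_p\rangle-m\|x_p\|^2\big)+(o(a_p)+\chi_p)\Lambda_p^2.\tag{20}$$
Here $\beta>0$ in cases (a)–(c), and $\beta=0$ in case (d).

**Step 2: proof of (20) in cases (a)–(c).** Take $U_p=E_p$. We have $\|d_p-d_p'\|\le C\|\Delta_p\|$ and $u_p=\zeta g(s_p)-Gs_p-Gd_p$. So (16), (18) and strong monotonicity give
$$I_p\le\langle u^*,x_p\rangle-m\|x_p\|^2+C\Lambda_p\sqrt{N_p}+Ca_p\Lambda_p^2.$$

In cases (a) and (b), $\limsup\kappa\nu_p^2/(2\nu_p-\lambda_p)<1$. Since $\|k_p\|^2\le2\kappa\langle k_p,x_p\rangle$, formula (12) gives $D_p\ge N_p/C$. The last term of (19) is $o(1)N_p$, so half of $\lambda_pD_p$ absorbs it. By (18), the other half is at least $N_p^2/(C\Lambda_p^2)$.

In cases (c) and (d), formula (12) reads
$$D_p=\Gamma_p+\langle v_p,w_p-z\rangle+\tfrac{\lambda_p}2\|v_p\|^2,\qquad\Gamma_p=\langle k_p,x_p\rangle-\tfrac{\lambda_p}2\|k_p\|^2\ge0.\tag{21}$$
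Thus $N_p\le C(D_p+\|k_p\|^2)$ and $D_p\le C\Lambda_p^2$. In case (c), the pairs $(\sigma^*(c_p,\tau_p),\tau_p)$ lie in a compact subset of $\{\sigma>1,\ \tau>0,\ \sigma\tau<1\}$. Lemma 5(iii) then gives $D_p\ge N_p^2/(C\Lambda_p^2)$ again.

For $\varepsilon>0$ and $h\geq0$, Young's inequality gives
$$a_p\Lambda_p\sqrt{N_p}\le\varepsilon\frac{N_p^2}{\Lambda_p^2}+C_\varepsilon a_p^{4/3}\Lambda_p^2,\qquad hN_p\le\varepsilon\frac{N_p^2}{\Lambda_p^2}+C_\varepsilon h^2\Lambda_p^2.$$
Use the first estimate in all three cases. In case (c), also use the second with $h=\delta_{p-1}+|c_p-c_{p-1}|$. For small $\varepsilon$ we obtain (20).

**Step 3: proof of (20) in case (d).** Now $c_p\to c<1$. Let $\lambda=1-c$, and let $\psi$ be as in Lemma 7 with $L=\zeta\xi$. Since $\lambda(w_p-z)=x_{p+1}-cx_p+o(\Lambda_p)$, that lemma gives
$$\langle u_p-u^*,x_{p+1}\rangle\le-m\|x_p\|^2+\psi(x_p)-\psi(x_{p+1})+o(1)\Lambda_p^2.\tag{22}$$

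We need the same kind of estimate for increments. Put $\hat\eta_p=\eta_p\Lambda_p$ and $f_p=a_{p+1}u_{p+1}-a_pu_p$. We have $\|(B_{p+1}-B_p)s_{p+1}\|\le C\hat\eta_p$, and hence $\|w_{p+1}-w_p\|\le C(\|\Delta_p\|+\hat\eta_p)$. It follows from (16) that
$$\begin{aligned}f_p&=a_p(u_{p+1}-u_p)+O(\hat\eta_p)=O(a_p\|\Delta_p\|+\hat\eta_p),\\ \Delta_{p+1}&=c_p\Delta_p+\lambda_p(w_{p+1}-w_p)+f_p+O(\hat\eta_p).\end{aligned}\tag{23}$$
In particular, $\|\Delta_{p+1}\|\le C(\|\Delta_p\|+\hat\eta_p)$ and
$$\lambda(w_{p+1}-w_p)=\Delta_{p+1}-c\Delta_p+o(\|\Delta_p\|)+O(\hat\eta_p).$$
A second application of Lemma 7 gives
$$\langle u_{p+1}-u_p,\Delta_{p+1}\rangle\le-(m-o(1))\|\Delta_p\|^2+\psi(\Delta_p)-\psi(\Delta_{p+1})+C\hat\eta_p(\|\Delta_p\|+\hat\eta_p).\tag{24}$$

Next, $d_p-d_p'=\lambda^{-1}(\Delta_p-\Delta_{p+1})+o(\Lambda_p)$, and
$$\langle u_p,\Delta_p-\Delta_{p+1}\rangle=\langle u_p,\Delta_p\rangle-\langle u_{p+1},\Delta_{p+1}\rangle+\langle u_{p+1}-u_p,\Delta_{p+1}\rangle.$$
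Define
$$\Psi_p=\psi(x_p)-\langle u^*,x_p\rangle+\frac c{\lambda^2}\big(\langle u_p,\Delta_p\rangle+\psi(\Delta_p)\big)=O(\Lambda_p^2).$$
By (22) and (24),
$$I_p\le\langle u^*,x_p\rangle-m\|x_p\|^2+\Psi_p-\Psi_{p+1}+C\Lambda_p\|v_p\|+o(1)\Lambda_p^2.$$
By (21), $Ca_p\Lambda_p\|v_p\|-\lambda_pD_p\le C'a_p^2\Lambda_p^2$. Hence (19) gives (20) with $U_p=E_p+a_p\Psi_p$ and $\chi_p=C(\eta_{p-1}+\eta_p)$.

**Step 4: boundedness in all cases.** The numbers $V_p=1+U_p$ lie between two positive multiples of $\Lambda_p^2$. By (20), there is $\beta'>0$ such that
$$V_{p+1}\le(1-\beta'a_p+C\chi_p)V_p+Ca_p.$$
Therefore $\max\{V_{p+1},C/\beta'\}\le(1+C\chi_p)\max\{V_p,C/\beta'\}$. Since $\sum\chi_p<\infty$, the sequence $\{s_p\}$ is bounded.

**Step 5: $d_p\to0$ in case (d).** By Step 4, we may replace $\hat\eta_p$ by $\eta_p$. We compare $s_p$ with a bounded sequence that stays in $W$. Put $\tilde s_1=w_1$ and $\tilde s_{p+1}=c_p\tilde s_p+\lambda_pw_p$, and define
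$$\tilde\Delta_p=\lambda_p(w_p-\tilde s_p),\quad e_p=\Delta_p-\tilde\Delta_p,\quad n_p=\lambda_p(s_p-B_ps_p-w_p),\quad\pi_p=\langle n_p,\tilde\Delta_p\rangle.$$
By (8), $\pi_p\ge0$ and $\langle n_p,w_{p+1}-w_p\rangle\le0$. Moreover,
$$\tilde\Delta_{p+1}=\frac{\lambda_{p+1}}{\lambda_p}\big(c_p\tilde\Delta_p+\lambda_p(w_{p+1}-w_p)\big).$$
Fix $\bar c\in(c,1)$. This identity and (23) give
$$\langle n_{p+1}-n_p,\tilde\Delta_{p+1}\rangle\ge\pi_{p+1}-\bar c\,\pi_p,\qquad e_{p+1}=c_pe_p+f_p+O(\eta_p).\tag{25}$$
Consequently,
$$\max\{\|e_{p+1}\|^2,\|e_{p+1}-f_p\|^2\}\le\bar c\|e_p\|^2+C(a_p^2\|\Delta_p\|^2+\eta_p^2).\tag{26}$$

The mapping $I-\lambda_pB_p$ is nonexpansive, and $s_{p+1}=(I-\lambda_pB_p)s_p-n_p+a_pu_p$. Subtracting two consecutive identities, we obtain
$$\|(\Delta_{p+1}-f_p)+(n_{p+1}-n_p)\|\le\|\Delta_p\|+C\eta_p.$$
Square this inequality, and in the cross term write $\Delta_{p+1}-f_p=\tilde\Delta_{p+1}+(e_{p+1}-f_p)$. Using (25) and $2\langle x,y\rangle+\|y\|^2\ge-\|x\|^2$, we get
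$$\|\Delta_{p+1}\|^2+2\pi_{p+1}\le(\|\Delta_p\|+C\eta_p)^2+2\bar c\,\pi_p+2\langle f_p,\Delta_{p+1}\rangle+\|e_{p+1}-f_p\|^2.\tag{27}$$
Set
$$Q_p=\|\Delta_p\|^2+2a_p\psi(\Delta_p)+2\pi_p+\frac2{1-\bar c}\|e_p\|^2.$$
Combining (23), (24), (26) and (27) yields
$$Q_{p+1}\le Q_p-(2m-o(1))a_p\|\Delta_p\|^2-2(1-\bar c)\pi_p-\|e_p\|^2+C\eta_p(\|\Delta_p\|+\eta_p).$$
Fix any $m'\in(0,m)$. Since $a_p\to0$, the right side is at most $(1-2m'a_p)Q_p+C\eta_p(\sqrt{Q_p}+\eta_p)$. After enlarging $C$, we conclude that
$$\sqrt{Q_{p+1}}\le(1-m'a_p)\sqrt{Q_p}+C\eta_p.\tag{28}$$
Lemma 4 gives $Q_p\to0$. Hence $\Delta_p\to0$, and $d_p\to0$ by (16).

**Step 6: strong convergence.** Suppose that $d_p\to0$ and $s_p\rightharpoonup q$ along a subsequence. Then $w_p\rightharpoonup q$ along it, so $q\in W$. By (17), we may apply Lemma 3 to $S_j$ and to $s\mapsto s-2\epsilon_l(F_ls-F_lz)$. This gives $S_jq=q$ and $F_lq=F_lz$. Estimate (17) also gives $\langle F_lz,q-z\rangle=0$. Thus
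$$\langle F_lq,y-q\rangle=\langle F_lz,y-z\rangle\ge0\qquad\forall y\in W.$$
So $q\in\Omega$, and $\langle u^*,q-z\rangle\le0$ by (15).

We claim that, for every $\varepsilon>0$ and all large $p$,
$$a_p\langle u^*,x_p\rangle-\beta N_p^2/\Lambda_p^2\le\varepsilon a_p.$$
Suppose this fails along a subsequence. There $\langle u^*,x_p\rangle>\varepsilon$. Also $d_p\to0$ along it, by Step 5 in case (d) and because $\beta N_p^2\le Ca_p$ in the other cases. Passing to a weak cluster point contradicts the previous paragraph.

Since $U_p\le C\|x_p\|^2+o(1)$, inequality (20) becomes
$$U_{p+1}\le(1-\beta''a_p)U_p+o(a_p)+C\chi_p$$
for some $\beta''>0$. By Lemma 4, $\limsup U_p\le0$. Hence $E_p\to0$ and $s_p\to z$. ∎

**Theorem 10.** *Assume (C1), (C2) and case (d) of Theorem 9. Suppose that $pa_p\to\alpha\in(1/m,\infty)$ and $\eta_p=O(p^{-2})$. Then*
$$\|s_{p+1}-s_p\|+\|s_p-w_p\|=O(1/p),$$
*and, for all $j$ and $l$,*
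$$\|s_p-S_js_p\|=O(p^{-1/2}),\qquad\|s_p-P_W(s_p-F_ls_p)\|=O(p^{-1/2}).$$
*If $u^*\ne0$, then $\|s_p-w_p\|$ is not $o(1/p)$.*

For instance, the hypotheses hold for $a_p=\alpha/(p+\alpha)$ with $\alpha>1/m$ and constant $b_j,c,\theta_l$ satisfying $\sigma\le\sigma^*(c,\tau)$.

*Proof.* By (28), there is $\alpha'>1$ with $\sqrt{Q_{p+1}}\le(1-\alpha'/p)\sqrt{Q_p}+Cp^{-2}$ for large $p$. If $K\ge C/(\alpha'-1)$ and $\sqrt{Q_p}\le K/p$, then
$$\sqrt{Q_{p+1}}\le K(p-1)/p^2\le K/(p+1).$$
Induction with $K$ large, together with (16), proves the first estimate.

By (17), $\rho_p^2$ and $\langle F_lz,w_p-z\rangle$ are $O(1/p)$. For $y=P_W(w_p-F_lz)$, inequality (8) gives
$$\|w_p-y\|^2\le\langle F_lz,w_p-y\rangle\le\langle F_lz,w_p-z\rangle.$$
Since $\|s_p-P_W(s_p-F_ls_p)\|\le2\|d_p\|+\rho_p+\|w_p-y\|$, the individual estimates follow.

Finally, $u_p\to u^*$. Summing (16) gives $\sum_{p\le n}\lambda_pd_p=-(\alpha u^*+o(1))\log n$. If $u^*\neq0$, this excludes $d_p=o(1/p)$. ∎

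We now show that neither threshold can be increased.

**Theorem 11.** *Fix constants $\epsilon_l>0$ and a sequence $a_p$ satisfying (C1). In each of the following situations there are data in $\mathcal H=\mathbb R^2$, satisfying the standing assumptions, for which (14) has an unbounded orbit.*

*(i) The parameters $b_j,c,\theta_l$ are any given constants with $\sigma>\sigma^*(c,\tau)$. Here one can take $W=\mathcal H$.*

*(ii) $J,M\ge2$, $c,\tau\in(0,1)$ and $\sigma>\sigma^\circ(c,\tau)$ are given, $c_p=c(1-a_p)$, and $b_{p,j},\theta_{p,l}$ are suitable $2$-periodic sequences with $\tau_p=\tau$ and $\sigma_p=\sigma$.*

*In particular, let $b_j,c,\theta_l$ be constant, and let $a_p$ satisfy (C1) and have bounded variation. Then Algorithm 8 converges for all admissible data if and only if $\sigma\le\sigma^*(c,\tau)$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $g=0$, $G=I$ and $s_1=1$, and put $\lambda=1-c$. All the $S_j$ and $F_l$ below are linear and $0\in W$, so $0\in\Omega$.

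If $c=0$ in (i), take $W=\mathbb C$, $S_j=I$ and $F_l=I/\epsilon_l$. Then $s_{p+1}=(1-a_p)(1-2\sigma)s_p$, which is unbounded because $\sigma>1$.

Now let $c>0$. Put $U=0$ in (i) and $U=1$ in (ii), and let
$$Y=U+\frac1c+\frac\tau{1-\tau}.$$
In both cases the hypothesis says exactly that $(\sigma-1)(Y-1)>1$. For small $h>0$, set
$$A=e^{-ih/(1-\tau)},\qquad A'=e^{ihY/\sigma},\qquad Z=(1-\tau+\tau A)(1-\sigma+\sigma A').$$
Then
$$Z=1+ih\Big(U+\frac1c\Big)+O(h^2),\qquad|Z|^2=1+h^2\Big(\frac{\sigma-1}\sigma Y^2-\frac\tau{1-\tau}\Big)+O(h^3).$$
In (i), let $y=Z$. In (ii), let $y$ be the projection of $Z$ onto the ray of argument $\vartheta=h/c$. In both cases $y=1+ih/c+O(h^2)$ and $|y|^2=|Z|^2-Uh^2+O(h^3)$. Therefore, for small $h$,
$$|c+\lambda y|^2=c+\lambda|y|^2-c\lambda|1-y|^2=1+\lambda h^2Y\Big(\frac{\sigma-1}\sigma Y-1\Big)+O(h^3)>1.\tag{29}$$

(i) Take $W=\mathbb C$, $S_js=As$ and $F_ls=(1-A')s/(2\epsilon_l)$. Then $s_{p+1}=(c+(\lambda-a_p)Z)s_p$. The factors are nonzero because $c>0$ and $Z\notin\mathbb R$. By (29), their moduli tend to a number greater than $1$.

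(ii) Define $S_1,F_1$ as in (i), and define $S_2,F_2$ with the conjugate multipliers. Let the remaining $S_j$ equal $I$ and the remaining $F_l$ equal $0$. Any positive weights $\omega_j$ with sum $\tau$ can be realized, by taking $b_j=\omega_j/(1-\sum_{i>j}\omega_i)$.

For odd $p$, choose positive numbers $\omega_j$ and $\theta_l/(2\epsilon_l)$, with sums $\tau$ and $\sigma$, almost entirely concentrated on index $1$. For even $p$, interchange the numbers with indices $1$ and $2$. Then $I-B_p$ is multiplication by $Z'$ for odd $p$ and by $\overline{Z'}$ for even $p$, where $Z'$ is as close to $Z$ as we wish. Replace $Z$ by $Z'$ in the definition of $y$. We may assume that $|c+\lambda y|>1$ and $\vartheta<\arg Z'<\pi/2$ still hold.

Let $\vartheta'=\arg(c+\lambda y)\in(0,\vartheta)$, and take the convex cone
$$W=\{re^{it}:r\ge0,\ \vartheta'-\vartheta\le t\le\vartheta\}.$$
Then $P_WZ'=y$. The reflection $s\mapsto e^{i\vartheta'}\bar s$ preserves $W$, so $P_W(\overline{Z'}e^{i\vartheta'})=e^{i\vartheta'}\bar y$. Since $s_{p+1}=(1-a_p)(cs_p+\lambda w_p)$, the argument of $s_p$ alternates between $0$ and $\vartheta'$, and
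$$|s_{p+1}|=(1-a_p)|c+\lambda y|\,|s_p|.$$
Hence $|s_p|\to\infty$.

The final assertion follows from (i) and Theorem 9(d). ∎

## 4. Numerical Example

Let $\mathcal H=\mathbb C$, $W=\{s:\operatorname{Re}s\ge0\}$, $J=0$, $M=1$ and $F_1s=(1-i)s/2$. Then $\epsilon_1=1$ and $\Omega=\{0\}$. Take $c=3/4$ and $\theta_1=8$, so that $\sigma=\sigma^*=4$, whereas $\sigma^\circ=7/4$. The unanchored iteration mapping is
$$s\mapsto\tfrac34s+\tfrac14P_W((-3+4i)s).$$
It sends $1$ to $\frac34+i$, which has modulus $\frac54$. So it is not quasi-nonexpansive.

Choose $G=I$, $\zeta g\equiv1$, $a_p=2/(p+9)$ and $s_1=1$. Theorems 9 and 10 give $s_p\to0$ and $|s_p-w_p|=O(1/p)$. The first iterates, rounded to three decimals, are as follows.

| $p$ | $s_p$ | $\lvert s_p-w_p\rvert$ |
|---|---|---|
| 1 | $1.000$ | 4.123 |
| 2 | $0.950+0.200i$ | 3.147 |
| 3 | $0.894+0.368i$ | 2.287 |
| 4 | $0.837+0.482i$ | 1.649 |
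| 5 | $0.782+0.545i$ | 1.230 |

**Remark 12.** For $J=0$, condition (C1) on $a_p$ is not sufficient at the endpoint, in contrast with Theorem 9(c). Keep $c,\theta_1,G,g$ as above, and take $\mathcal H=W=\mathbb R$ and $F_1=I$. Then
$$s_{p+1}=-s_p+a_p(1+7s_p).$$
Without the anchor, every nonzero orbit is a $2$-cycle. If $a_p=0$ for odd $p$ and $a_p=1/p$ for even $p$, the orbit of $s_1=1/7$ still alternates between $\pm1/7$. This is the same phenomenon as in Suzuki's example for Halpern's iteration [20].

## 5. Application

A mapping $T$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$\|Ts-Ts'\|^2\le\|s-s'\|^2+k\|(I-T)s-(I-T)s'\|^2\qquad\forall s,s'.$$
Such mappings are usually averaged with the identity before the projection is applied, as in [3, Section 5]. The next result lets the outer weight $c_p$ do this work.

**Theorem 13.** *Let $S_j,g,G,\zeta$ be as in Section 3. Let $T_l:\mathcal H\to\mathcal H$ be $k_l$-strictly pseudocontractive, and suppose that*
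$$\Omega=W\cap\bigcap_j\operatorname{Fix}S_j\cap\bigcap_l\operatorname{Fix}T_l\ne\emptyset.$$
*Choose $\theta_l>0$ with $\sum_l\theta_l=1$, and in (14) use $w_p=P_W\big(\sum_l\theta_lT_lt_{p,J}\big)$. Assume (C1), (C2), $\sum\eta_p<\infty$, and*
$$\sum_l\frac{\theta_l}{1-k_l}\le\sigma^*(c_p,\tau_p)\quad\text{for large }p.$$
*Then $s_p$ converges strongly to the solution of (15). If also $pa_p\to\alpha\in(1/m,\infty)$ and $\eta_p=O(p^{-2})$, then $\|s_p-w_p\|=O(1/p)$.*

*Proof.* The mapping $F_l=I-T_l$ is $\epsilon_l$-ism with $\epsilon_l=(1-k_l)/2$. If $q\in\Omega$ and $s\in VI(W,F_l)$, then $\epsilon_l\|F_ls\|^2\le\langle F_ls,s-q\rangle\le0$. Hence $VI(W,F_l)=W\cap\operatorname{Fix}T_l$. Theorems 9(d) and 10 now apply. ∎

**Remark 14.** For $J=0$ and $k_l=k$, the step condition is $c_p\ge k$, which can be met for every $k<1$. The bound (6) would require $c>k/(1-k)$, which is impossible when $k\ge1/2$.
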